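# Consistent Clustering with an Exact Outlier Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent clustering with outliers. Points of a metric space arrive one at a time. After each arrival, an algorithm must name $k$ centers whose cost, once the $z$ farthest points are discarded, is within a constant factor of optimal. The goal is to change centers rarely. Guo, Kulkarni, Li and Xian introduced this problem and solved a relaxation of it. Their algorithm may discard a constant factor more than $z$ points, and it makes $\widetilde O(k^2)$ changes.

We solve the problem without the relaxation. For $k$-median and $k$-means, we give a randomized polynomial-time constant-factor approximation that uses $k$ centers, discards $z$ points, and makes $\widetilde O(k)$ changes in total. This is optimal up to logarithmic factors. For $k$-center, we obtain the same guarantee deterministically. Our starting point is an overlap argument from online conformal prediction.

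## 1 Introduction

Consistent clustering asks for a good clustering of a growing data set whose centers seldom move. Lattanzi and Vassilvitskii (2017) introduced the problem and showed that $\widetilde O(k^2)$ changes suffice for a constant-factor approximation. Fichtenberger, Lattanzi, Norouzi-Fard and Svensson (2021) improved this to the near-optimal $\widetilde O(k)$.

A few remote points can dominate a clustering objective. The standard remedy, due to Charikar, Khuller, Mount and Narasimhan (2001), is to let the solution discard $z$ points. Offline, constant-factor approximations that respect both $k$ and $z$ are known (Chen, 2008; Krishnaswamy, Li and Sandeep, 2018).

Guo, Kulkarni, Li and Xian (2021) brought outliers to the consistent setting. They observed that the offline algorithms seem hard to run online, and settled for a *bicriteria* guarantee, in which the algorithm discards more points than the optimum does. This leaves the following question.

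> *Can a constant-factor approximation be maintained with few changes, using no extra centers and no extra outliers?*

**Problem statement.** Fix $k\ge1$ and $z\ge 0$. Points $y_1,\dots,y_n$ of a metric space arrive in order, possibly at repeated locations, and $P_t=\{y_1,\dots,y_t\}$. Nonzero distances lie in $[1,\Delta]$. We assume that $n$ and $\Delta$ are known and that $k,z<n$.

Let $\mathrm{cost}_z(S,P)$ be the sum of the values $d(y,S)^q$ over $y\in P$, omitting the $z$ largest. The case $q=1$ is $k$-median and $q=2$ is $k$-means. For $k$-center, the cost is the largest remaining distance.

At time $t$ the algorithm outputs $S_t\subseteq P_t$ with $|S_t|\le k$. We write $\mathrm{Opt}_t$ for the least cost of such a set. The *recourse* is $\sum_t|S_t\setminus S_{t-1}|$. The notation $\widetilde O$ hides factors polynomial in $\log(n\Delta)$.

### 1.1 Results

**Results for $k$-median and $k$-means.** Our main result answers the question.

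**Theorem 1.1** (Informal version of Theorem 4.7). *For $k$-median and $k$-means with $z$ outliers, a randomized polynomial-time algorithm maintains an $O(1)$-approximation with $k$ centers, $z$ outliers, and expected recourse $\widetilde O(k)$.*

This removes the extra outliers of Guo et al. and improves their $O(k^2\log n\log(n\Delta))$ recourse to near-linear in $k$. Even for $z=0$, recourse $\Omega(k\log(n/k))$ can be necessary (Lattanzi and Vassilvitskii, 2017).

Our approximation constant is large, and we assume that the input is fixed in advance. The bicriteria algorithm of Guo et al. is deterministic, and it also allows a separate set of candidate centers.

**Results for $k$-center.** Here the algorithm is much simpler.

**Theorem 1.2** (Informal version of Theorem 2.1). *For $k$-center with $z$ outliers, a deterministic polynomial-time algorithm maintains a $(10+\eta)$-approximation with $k$ centers, $z$ outliers, and recourse $\widetilde O(k/\eta)$.*

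### 1.2 Technical Overview

**Connection to online conformal prediction.** Srinivas (2025) studies how to predict a sequence of real numbers with short intervals. The algorithm in that paper inflates the shortest interval that misses at most a given number of past points. It keeps the result until it misses too many. Any two feasible intervals contain a majority of a common prefix, so they overlap. The inflated interval therefore contains every future feasible interval of comparable length, and each reset advances a doubling search.

That paper uses the argument to count prediction mistakes. We read it as a consistent $1$-center algorithm that loses nothing in the outlier budget. Overlap and inflation give *containment* of the unknown optimal cluster, and containment preserves counts exactly.

**Challenges for many centers.** With $k$ centers, no cluster need be a majority. Consider $2k$ distant groups of nearly equal size. Two feasible solutions can be disjoint, and a single point can decide whether a solution is feasible. Approximate counts are therefore not enough. For $k$-median, the groups also have different internal costs, and nearby groups can share a center.

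**Restoring the majority.** We find a size $x$ and a radius $r$ at which the overlap argument works locally. Regions with substantially more than $x$ points are always served, by an algorithm for clustering without outliers. Elsewhere, an optimal cluster is a majority of its neighborhood. It therefore overlaps a ball that we can choose now, and inflating that ball serves the cluster's future points.

This accounts for all but the $j$ smallest optimal clusters and a few exceptional clusters and points. We choose $j$ and $x$ so that replacing those $j$ clusters gains more points than the exceptions lose. When $j=0$, a direct exchange repairs the loss.

**Counting exactly.** It remains to select among disjoint groups of points, which we call *stars*. We measure the value of a star relative to a threshold given by duality. Each necessary swap then makes multiplicative progress, even when the stars have almost equal sizes.

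### 1.3 Related Work

**Consistent clustering.** Without outliers, Chan, Jiang, Wu and Zhao (2025) improve the approximation ratio attainable with $\widetilde O(k)$ recourse. With deletions allowed, small recourse per update is known for $k$-center (Forster and Skarlatos, 2025), and for $k$-median and $k$-means (Bhattacharya, Costa and Farokhnejad, 2025; Fan, 2026). The theorem of Bhattacharya et al. is the only outside result that our proofs use.

**Clustering with outliers.** Choosing heavy balls and inflating them goes back to Charikar et al. (2001), and to McCutchen and Khuller (2008) in streams. Im et al. (2020) count points in balls to reduce to ordinary $k$-means, assuming large clusters and discarding extra points. Jiang (2026) gives an offline algorithm that respects both budgets by forming cells from dense balls and selecting among them by dynamic programming. Our stars play a similar role, but must remain valid for points that have not yet arrived.

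**Other borrowed techniques.** Lagrangian penalties for outliers appear in Chen (2008) and Guo et al. (2021). Scanning points by local radius follows Mettu and Plaxton (2000). Following a random surviving candidate is the uniform task system strategy of Borodin, Linial and Saks (1992). Section 5 uses a deterministic variant of the sketch of Meyerson (2001).

## 2 Algorithmic Guarantees for $k$-Center

We begin with $k$-center, where overlap and inflation apply most directly. Call $P_T$ *$D$-coverable* if, after deleting at most $z$ points, it splits into at most $k$ parts of diameter at most $D$.

The *forward ball* $F(y)$ consists of the points seen so far that lie within distance $D$ of $y$ and arrived no earlier than $y$. It is empty before $y$ arrives. Each part is contained in the forward ball of its first point.

**Algorithm 1.** Start with $S=\emptyset$. After each arrival, repeat the following while more than $z$ points are farther than $5D$ from $S$.

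1. Among the points farther than $4D$ from $S$, choose $y$ with the largest $|F(y)|$.
2. If $|S|<k$, add $y$ to $S$.
3. Otherwise, let $s\in S$ have the smallest $|F(s)|$. If $|F(y)|>|F(s)|$, replace $s$ by $y$. If not, give up.

**Theorem 2.1** (Guarantee for $k$-Center). *Let $0<\eta\le1$. Run Algorithm 1 with $D=0,1,1+\eta,(1+\eta)^2,\dots$, restarting with the next value whenever it gives up. The cost at time $t$ is at most $10(1+\eta)\mathrm{Opt}_t$, and the recourse is $O(\eta^{-1}k\log(2k)\log n\log(2\Delta))$.*

*Proof.* Suppose that $P_T$ is $D$-coverable, and let $O$ contain the first point of each part. At every time up to $T$, the forward balls of $O$ miss at most $z$ points.

Consider an execution of Step 3 by time $T$. Write $\lambda=|F(s)|$ and $\lambda+\gamma=|F(y)|$. Say that a point *touches* a center if their forward balls intersect. Centers are pairwise more than $4D$ apart, so a point touches at most one. Let $m$ be the number of centers not touched by $O$.

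Take any $O'\supseteq O$ with $|O'|\le k+h$ whose forward balls currently miss at most $z-e$ points. Let $m'\le m$ be the number of centers not touched by $O'$. We have three facts.

- At least $k-m'$ points of $O'$ touch a center. So at most $m'+h$ are farther than $4D$ from $S$, and each of their forward balls has at most $\lambda+\gamma$ points.
- The other forward balls of $O'$ lie within $5D$ of $S$.
- The forward balls of the $m'$ untouched centers contain at least $m'\lambda$ points missed by $O'$.

Counting the points farther than $5D$ from $S$ gives $z+1\le z-e-m'\lambda+(m'+h)(\lambda+\gamma)$. That is,
$$e+1\le h\lambda+(m'+h)\gamma. \tag{1}$$
Taking $O'=O$ and $e=h=0$ gives $m,\gamma\ge1$. Thus the algorithm does not give up by time $T$.

Now compare an earlier swap with values $(\lambda_1,\gamma_1,m_1)$ and a later swap with values $(\lambda_2,\gamma_2,m_2)$. Form $O'$ by adding to $O$ the $m_2$ untouched centers at the later swap. Its forward balls miss at most $z-m_2\lambda_2$ points at that time, and hence also at the earlier time. Applying (1) to the earlier swap gives
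$$m_2(\lambda_2-\lambda_1)<(m_1+m_2)\gamma_1.$$

Group the swaps by $\lfloor\log_2m\rfloor$ and $b=\lfloor\log_2\gamma\rfloor$. Since $\lambda$ never decreases, its values within a group lie in an interval of length less than $6\cdot2^b$. View $S$ as $k$ positions. The ball size in a position never decreases, and a swap from this group raises it by at least $2^b$. So each group contains at most $6k$ swaps. There are $O(\log(2k)\log n)$ groups for each of $O(\eta^{-1}\log(2\Delta))$ values of $D$.

Finally, coverability passes to prefixes. Giving up at $D$ therefore shows that $\mathrm{Opt}_t>D/2$ from then on, and that $\mathrm{Opt}_t\ge1$ if $D=0$. The approximation ratio follows. ∎

## 3 Algorithmic Guarantees for Disjoint Stars

We next solve the selection problem to which $k$-median and $k$-means will be reduced. There is a fixed collection of stars. Each arriving point belongs to one star and has a nonnegative *price*. We write $p(Q)$ for the total price of a set $Q$. A *selection* is a set $A$ of $s$ stars, together with a subset $Q_i$ of each star $i\in A$. It *misses* all other points.

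Our algorithm usually values a star with a large penalty on price, which keeps the total price low. That valuation may cover slightly too few points. We close the gap by using a smaller penalty on sets of bounded total price.

**Theorem 3.1** (Guarantee for Stars). *Let $s$, $z'$ and $\beta>0$ be given, and let $N\ge2$ bound $s$, $z'$ and the number of points. Suppose that at every time some selection of price at most $\beta$ misses at most $z'$ points. Then a deterministic polynomial-time algorithm maintains a selection of price at most $26\beta$ that misses at most $z'$ points. It makes $O(s\log^2N)$ changes to $A$.*

*Proof.* Assume $s\ge1$, and scale prices so that $\beta=1$. Let $m$ be the current number of points minus $(z'+1)$. We must cover more than $m$ points. Define
$$v_i(\nu)=\max\{|Q|-\nu\,p(Q): Q\subseteq\text{star } i,\ p(Q)\le1\},$$
which can be computed by sorting prices. Let $V(\nu)$ be the sum of the $s$ largest values $v_i(\nu)$.

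An arrival raises one value $v_i(\nu)$ by at most $1$, so $V(\nu)-m$ never increases. By the hypothesis, $V(\nu)\ge m+1-\nu$.

Let $\mu$ be the smallest number in $\{2^a:a\in\mathbb Z\}$ with $V(2\mu)\le m+2\mu$. Then $1/4\le\mu\le z'+1$, and $\mu$ never increases. So there are $O(\log N)$ *phases* of constant $\mu$. Throughout a phase,
$$V(\mu)>m+\mu,\qquad V(2\mu)\le m+2\mu,\qquad V(4\mu)>m-4\mu. \tag{2}$$

Each selected star has a *credit* $w_i$ and is of one of two kinds.

- For an *ordinary* star, $Q_i$ is a current maximizer for $v_i(4\mu)$, and $w_i=v_i(4\mu)$.
- For a *subsidized* star, $Q_i$ is frozen, and $w_i=|Q_i|-\frac\mu2p(Q_i)$.

Let $\sigma$ be the total price of the subsidized sets. Every star has an *offer* $f_i$. If $\sigma\le10$, then $f_i=v_i(\mu/2)$, and accepting the offer makes the star subsidized with a maximizer as $Q_i$. If $\sigma>10$, then $f_i=v_i(4\mu)$, and accepting makes the star ordinary. Thus $\sigma\le11$ always.

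**Algorithm 2.** Start each phase with the $s$ stars of largest $v_i(4\mu)$, all ordinary. Whenever $\sum_{i\in A}w_i+\mu\sigma/2\le m$, do the following.

1. If some $i\in A$ has $f_i\ge w_i+\mu/(2s)$, let it accept its offer.
2. Otherwise, replace the selected star of least credit by the unselected star of largest offer, which accepts that offer.

**Progress.** Put $\tau_i=v_i(\mu)$ if $\sigma\le10$, and $\tau_i=v_i(4\mu)$ otherwise. In both cases,
$$\tau_i\le f_i,\qquad v_i(2\mu)\ge\tau_i-2(f_i-\tau_i). \tag{3}$$
The second case is immediate. For the first, evaluate a maximizer for $v_i(\mu)$ at penalties $2\mu$ and $\mu/2$.

Let $A^*$ contain the $s$ stars of largest $\tau_i$. When the loop condition holds, (2) gives $\sum_{A^*}\tau_i>\sum_Aw_i+\mu$ in both cases. If Step 1 does not apply, then
$$\sum_{i\in A^*\setminus A}\tau_i-\sum_{i\in A\setminus A^*}w_i>\mu/2.$$
Pair these two sets arbitrarily, and retain the $h\ge1$ pairs $(i,i')$ with $\tau_i>w_{i'}$. Let $\lambda$ be the least credit and $\lambda+\gamma$ the largest unselected offer. Every retained pair satisfies
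$$\lambda\le w_{i'}<\tau_i\le f_i\le\lambda+\gamma. \tag{4}$$
Hence $h\gamma\ge\mu/2$. Each step therefore raises the total credit by at least $\mu/(2s)$, so the loop ends after polynomially many steps. The selection then covers at least $\sum_Aw_i+\mu\sigma/2>m$ points.

**Price.** At all times,
$$\sum_{i\in A}w_i\ge m-10\mu. \tag{5}$$
Indeed, the total credit exceeds $m-5.5\mu$ at the start of the phase and whenever the loop ends, and an arrival raises $m$ by $1\le4\mu$.

An ordinary star has $v_i(2\mu)\ge w_i+2\mu p(Q_i)$. A subsidized star has $v_i(2\mu)\ge w_i-\frac32\mu p(Q_i)$. Summing and using (2) and (5), the ordinary sets have total price at most $(2+10+16.5)/2<15$. The total price is thus at most $26$.

**Recourse.** Let $\theta$ be the $s$-th largest value $v_i(2\mu)$ at the start of the phase. The quantity $s\theta+\sum_i(v_i(2\mu)-\theta)_+$ starts at $V(2\mu)$ and rises by at most $1$ per arrival. Throughout the phase, therefore,
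$$\sum_{i\in A}\max\{\theta,v_i(2\mu)\}+\sum_{i\notin A}(v_i(2\mu)-\theta)_+\le m+2\mu.$$
Combining this with (5) and the lower bounds on $v_i(2\mu)$ above, at a swap we have
$$\sum_{i\in A}(\theta-w_i)_++\sum_{i\notin A}(v_i(2\mu)-\theta)_+\le29\mu\le58h\gamma.$$

By (3) and (4), each retained pair contributes at least $\theta-\lambda-\gamma$ to the first sum and at least $\lambda-2\gamma-\theta$ to the second. It follows that
$$\gamma\ge\max\{|\lambda-\theta|/60,\ 1/(8s)\}.$$
View $A$ as $s$ positions. The credit in a position never decreases, and both it and $\theta$ lie in $[0,N]$. Each position is therefore swapped $O(\log N)$ times per phase. ∎

## 4 Algorithmic Guarantees for $k$-Median and $k$-Means

We first work with a fixed cost target $L>0$. Call $P_T$ *$L$-feasible* if it contains centers $o_1,\dots,o_k$ and disjoint, possibly empty clusters $C_1,\dots,C_k$ such that

- the costs $c_i=\sum_{y\in C_i}d(y,o_i)^q$ sum to at most $L$, and
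- at most $z-2k$ points, the *outliers*, belong to no cluster.

The margin of $2k$ will be removed by duplicating points.

**Theorem 4.1** (Guarantee for One Window). *There are bounds $C=O(1)$, $J=O(\log^2n)$ and $R=\widetilde O(k)$ with the following property. If $P_T$ is $L$-feasible, then $[1,T]$ splits into at most $J$ windows of consecutive times. For every start time $t_0\le T$, one of $\mathrm{poly}(n)$ parameter choices makes Algorithm 3 below succeed with probability at least $1/2$. Success means that, until the window containing $t_0$ ends, it maintains $\mathrm{cost}_z(S_t,P_t)\le CL$ in polynomial time and with recourse at most $R$.*

Sections 4.1–4.3 prove this theorem. Fix the centers and clusters above, and set $K=10^5$, $\varepsilon=10^{-5}$ and $\delta=10^{-3}$.

### 4.1 Choosing the Scale

Let $x$ range over the powers of $1.1$ in $[1,3n]$. At time $t$, consider the following quantities:

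- $u$, which is $z$ minus the number of outliers in $P_t$;
- $N(x)$, the number of clusters with $|C_i\cap P_t|<x$;
- $E(x)=\sum_i(\lceil x\rceil-|C_i\cap P_t|)_+$.

These are $O(\log n)$ nonincreasing sequences of nonnegative, polynomially bounded integers. So $[1,T]$ splits into $J=O(\log^2n)$ windows, within which each quantity loses at most an $\varepsilon$ fraction of its value.

Fix $t_0$, and let $t_1$ be the end of its window. Points of $P_{t_0}$ are *old*, and points of $P_{t_1}\setminus P_{t_0}$ are *new*. From now on, $u$, $N(x)$, $E(x)$ and cluster sizes refer to time $t_0$. The ball $B(y,\rho)$ consists of the old points within distance $\rho$ of $y$.

Let $b_i$ be the number of new points of $C_i$. Among the clusters of size below $x$, at most $\varepsilon N(x)$ reach size $x$ by time $t_1$. The others gain at most $\varepsilon E(x)\le2\varepsilon xN(x)$ points in total. Hence
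$$\sum_{i:\,|C_i\cap P_{t_0}|<x}\min\{x,b_i\}\le3\varepsilon xN(x). \tag{6}$$

Order the clusters by the size classes $\{0\},[1,1.1),[1.1,1.1^2),\dots$, and within each class by increasing $b_i$. A *state* is a pair $(j,x)$ with $N(x)\le j\le N(1.1x)$. In this state, the first $j$ clusters are *dropped* and the others are *kept*. Dropped clusters have size below $1.1x$, and kept clusters have size at least $x$.

Let $Z_j$ be the set of old points outside the kept clusters. Then
$$|Z_j|\le z-u+1.1jx,\qquad \sum_{i\text{ dropped}}\min\{x,b_i\}\le7\varepsilon jx. \tag{7}$$
For the second inequality, clusters of size below $x$ contribute at most $3\varepsilon jx$ by (6). The remaining dropped clusters are the slowest-growing members of the class $[x,1.1x)$, and they form at most a $j/N(1.1x)$ fraction of it. By (6) at $1.1x$, they contribute at most $3.3\varepsilon jx$.

The radius $r$ of a state is defined by
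$$(j+1)\,x\,r^q=KL. \tag{8}$$
An old point $y$ is *heavy* if $|B(y,60r)|\ge1.5x$. A state is *funded* if $u$ plus the number of heavy points in $Z_j$ is at least $1.2jx$. Informally, unused budget and dense groups of unserved points can then pay for the dropped clusters.

**Lemma 4.2** (Choice of Scale). *Some funded state satisfies*
$$u+\bigl|\{y\in Z_j:|B(y,30r)|\ge1.65x\}\bigr|\le1.32(j+1)x. \tag{9}$$

*Proof.* Start at $(N(1),1)$, which is funded because $u\ge2k$. From $(j,x)$, move to $(j+1,x)$ if $j<N(1.1x)$, and to $(j,1.1x)$ otherwise. When $x$ first reaches $2n$ or more, we have $j=k$ and the state is not funded. So some funded state $(j,x)$ has an unfunded successor $(j',x')$.

The successor has radius at least $r/2$. It also has $1.5x'\le1.65x$ and $Z_{j'}\supseteq Z_j$. The left side of (9) is therefore less than $1.2j'x'\le1.32(j+1)x$. ∎

Fix this state for the rest of the analysis.

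### 4.2 The Algorithm

The algorithm maintains a growing set $H$ of points that it always serves, and a collection of stars among which it chooses. Its parameters are $j$, $x$, integers $\ell,s,z'$, and, when $j=0$, a triple $(g,g',h)$ of two old points and an integer. All the integers are at most $n+1$. It computes $r$ from (8).

**Algorithm 3.**

**Step 1: sites.** Let $\rho(y)$ be the least radius with $|B(y,\rho(y))|\ge0.9x$, or $\infty$ if there is none. Scan the old points with $\rho(y)\le r$ in increasing order of $\rho$. Make a point a *site* if it is farther than $2r$ from all earlier sites.

The *cell* of a site $g$ is $B(g,4r)$. The site is *quiet* if $|B(g,10r)|<1.65x$. The radius-$r$ balls of sites are disjoint and have at least $0.9x$ points each. So **a quiet site is farther than $9r$ from every other site**.

**Step 2: the initial set $H$.** Partition the old points into *blocks*: the cells of quiet sites, and singletons for all other points. Put into $H$ every block that meets $B(g,10r)$ for a non-quiet site $g$.

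Then process the first $\ell$ heavy points in arrival order. For each such point $y$, add its block to $H$. Add further blocks meeting $B(y,60r)$ until $|H\cap B(y,68r)|\ge1.5x$. Blocks have diameter at most $8r$ and size below $1.65x$, so processing $y$ adds at most $3.15x$ points.

A quiet site whose cell is outside $H$ is *optional*. All other sites are *fixed*, and their cells lie in $H$.

**Step 3: stars.** Each optional site has a star, which initially contains its cell. A point assigned to the star of a site $g$ has price $d(y,g)^q$. To *lock* a star, add $z'+1$ dummy points of price zero to it, once. This forces it to be selected.

The first $\lceil x\rceil$ new points within $4r$ of an optional site join its star. Later ones join $H$ and lock that star. New points within $4r$ of a fixed site join $H$. Thus a star has at most $4x$ real points within $4r$ of its site.

Call the points not yet placed *far*. They are handled as follows.

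- **If $j\ge1$,** old far points are discarded and new far points wait. Whenever at least $x$ waiting points lie within $r$ of one waiting point, they join $H$ as a *batch*.
- **If $j=0$,** each far point joins the star of its nearest site. The fixed sites share one additional star $*$, which is locked from the start. Also, at the start, $h$ points of $B(g,r)$ are transferred from the star of $g$ to the star of $g'$, at prices $d(y,g')^q$.

**Step 4: centers.** Run Algorithm 2 with parameters $s$, $z'$ and a sufficiently large constant multiple of $L$ as $\beta$. Give each selected optional site weight $\lceil x\rceil$. Output the centers that Lemma 5.2 maintains for $H$ together with these weighted sites.

### 4.3 Analysis

Choose the smallest $\ell$ for which
$$u+|H\cap Z_j|\ge1.2jx. \tag{10}$$
It exists because the state is funded. If $j=0$, then $\ell=0$.

Put $a_i=(10c_i/x)^{1/q}$. A kept cluster is *regular* if $a_i\le r/2$. A cluster is *exceptional* if it is kept but not regular, or if it is dropped and $b_i\ge x$. By (7) and (8),
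$$\#\{\text{exceptional clusters}\}\le40(j+1)/K+7\varepsilon j\le\delta(j+1). \tag{11}$$

A point of $C_i\cap P_{t_1}$ is *good* if it lies within $r/2$ of $o_i$, and either $C_i$ is kept, or $C_i$ is exceptional and the point is new. A point of $P_{t_1}$ is *stray* if it is neither good nor in $Z_j$.

A stray point is farther than $r/2$ from its center, or is a new outlier, or is a new point of a dropped cluster with $b_i<x$. By (7), (8) and (9),
$$\#\{\text{stray points}\}\le4L/r^q+\varepsilon u+7\varepsilon jx\le\delta(j+1)x. \tag{12}$$

The next lemma is the local form of the overlap argument.

**Lemma 4.3** (Overlap). *Every regular cluster $C_i$ has a site $g_i$ with $d(g_i,o_i)\le2.5r$. If $g_i$ is quiet, then $d(g_i,o_i)\le3a_i$, and no other regular cluster has the same site.*

*Proof.* At most $x/10$ points of $C_i$ are farther than $a_i$ from $o_i$. So at least $0.9x$ old points of $C_i$ lie within $a_i$ of $o_i$. Call them the *core*.

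A core point $y$ has $\rho(y)\le2a_i\le r$. By Step 1, some site $g_i$ within $2r$ of $y$ has $\rho(g_i)\le2a_i$. This gives the first claim.

Suppose that $g_i$ is quiet. The core and $B(g_i,\rho(g_i))$ each contain more than half of $B(g_i,10r)$, so they intersect. Hence $d(g_i,o_i)\le3a_i$. For the same reason, two disjoint cores cannot share this site. ∎

In particular, all good points of a regular cluster, including the new ones, lie within $3r$ of $g_i$.

Call an optional site *wanted* if at least one of the following holds:

- it is $g_i$ for a regular cluster;
- it lies within $4.5r$ of the center of an exceptional cluster;
- at least $x$ stray points lie within $4r$ of it.

The other optional sites are *unwanted*. By the $9r$ separation, (11) and (12), the last two conditions each account for at most $\delta(j+1)$ sites. An unwanted site has no good point within $4r$, and its star is never locked. Let $s$ be the number of wanted sites, plus one for $*$ when $j=0$.

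**Lemma 4.4** (The Outlier Budget Is Met). *For suitable $z'$ and $(g,g',h)$, the hypothesis of Theorem 3.1 holds through time $t_1$ with $\beta=O(L)$. Moreover, after each arrival is processed, $z'$ plus the number of discarded and waiting points is at most $z$.*

*Proof.* We exhibit a fixed set $M$ of real star points that contains all points of unwanted stars, such that the remaining star points have total price $O(L)$. We then set $z'=|M|$. At any time, one can select the wanted stars, together with $*$ if present, and miss only points of $M$.

A good point of a regular cluster can lie only in the star of $g_i$, and only if $g_i$ is optional. By Lemma 4.3, the total price of these points is at most
$$\sum_i\bigl(2c_i+4x\cdot2(3a_i)^q\bigr)=O(L).$$

**Case $j\ge1$.** Let $M$ consist of the real star points that are not good. The good star points of an exceptional cluster lie in a single star, so their total price is at most $4x(4r)^q$. By (8) and (11), these amounts sum to $O(L)$.

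A good far point belongs to an exceptional cluster. The good points of one cluster are pairwise within distance $r$, so fewer than $x$ of them are waiting. If at least $0.9x$ of them are old, then each old one has $\rho\le r$ and lies within $2r$ of a site. So fewer than $x$ of them are discarded.

All other points that are in $M$, discarded or waiting are stray or lie in $Z_j\setminus H$. By (7), (10), (11) and (12), the total is at most
$$|Z_j|-|H\cap Z_j|+3\delta(j+1)x\le z-0.1jx+6\delta jx\le z.$$

**Case $j=0$.** Nothing is discarded or waiting, and (11) shows that all clusters are regular. First consider the stars at time $t_1$ without the transfer. Every real star point is assigned to its nearest site. A stray point $y\in C_i$ has
$$d(y,g_i)\le d(y,o_i)+2.5r\le6\,d(y,o_i).$$
So all cluster points in stars have total price $O(L)$.

Let $h$ be the number of cluster points in unwanted stars. These points are stray, so $h\le\delta x$. Let $M_0$ consist of them and all outliers in stars. Then $|M_0|\le z+h$. If $h=0$, take $M=M_0$.

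Otherwise, let $(g,g')$ be a closest pair of sites such that $g$ is unwanted and $g'$ is not. Write $D=d(g,g')>9r$. Each of the $h$ points, say $y\in C_i$, lies within $6d(y,o_i)$ of both an unwanted site and $g_i$. Thus $D\le12d(y,o_i)$, and so $hD^q\le144L$.

The ball $B(g,r)$ has at least $0.9x\ge h$ points, all in $M_0$. Transferring $h$ of them to $g'$ gives them total price at most $h(2D)^q=O(L)$. Let $M$ be $M_0$ without the transferred points. Then $|M|\le z$. ∎

**Lemma 4.5** (The Center Budget Is Met). *At every time in $[t_0,t_1]$, some set of at most $k$ points of $P_T$ serves $H$ and the weighted selected sites at cost $O(L)$.*

*Proof.* Open the following centers:

1. $o_i$, for each regular cluster whose site is fixed;
2. for each selected optional site, $o_i$ if it is the site of a regular cluster $C_i$, and the site itself otherwise;
3. the center of each exceptional cluster;
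4. one point from each batch that consists only of stray points.

The number of selected optional sites equals the number of wanted sites. By (11) and (12), we have opened at most $k-j+4\delta(j+1)$ centers.

Every good point of $H$ now has its own center open. The only case to check is a regular cluster with an optional site. Its good points enter $H$ only when its star is locked, and a locked star is selected.

Next we handle the other old points of $H$. Let $H'$ be the set $H$ in Step 2 after $\max\{\ell-1,0\}$ heavy points have been processed. Call those heavy points and the non-quiet sites *hubs*. The sets $H'\cap B(y,68r)$, for hubs $y$, cover $H'$. Each has at least $1.5x$ points.

Among those sets that contain no good point, choose a maximal disjoint family and open their hubs. If $\ell\ge1$, also open the $\ell$-th heavy point. Every old point of $H$ is then within $204r$ of an open center. The size of the family is at most
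$$\frac{|H'\cap Z_j|+\delta(j+1)x}{1.5x}.$$

Let $e$ be the total number of open centers minus $(k-j)$. We claim that the integer $e$ is at most $j$.

- **If $\ell=0$,** every point $y\in H'$ is within $18r$ of a non-quiet site, so $|B(y,30r)|\ge1.65x$. By (9), $|H'\cap Z_j|\le1.32(j+1)x$. Hence $e\le(0.88+5\delta)(j+1)<j+1$.
- **If $\ell\ge1$,** then $j\ge1$, and minimality of $\ell$ gives $|H'\cap Z_j|<1.2jx$. Hence $e\le1+0.8j+5\delta(j+1)<j+1$.

It remains to bound the cost. Good points of $H$ cost at most $L$. The weighted sites cost at most $\sum_i\lceil x\rceil(3a_i)^q=O(L)$.

A new stray point of $H$ is within $4r$ of a fixed site, is within $4r$ of a locked site, or belongs to a batch. A fixed site is an old point of $H$. A locked site is within $2.5r$ of an open center. A batch has diameter at most $2r$, and it contains a good point or an open center. Thus every point of $H$ is within $O(r)$ of an open center.

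By the two cases above, the bound of $3.15x$ in Step 2, and (12), only $O((j+1)x)$ points of $H$ are not good. By (8), they cost $O(L)$. ∎

**Lemma 4.6** (Inflation). *If $S$ serves $H$ and the weighted selected sites at cost $O(L)$, then $\mathrm{cost}_z(S,P_t)=O(L)$.*

*Proof.* By Lemma 4.4 and Theorem 3.1, all but at most $z$ points are in $H$ or in the selection. A selected real point $y$, priced from a site $g$, satisfies
$$d(y,S)^q\le2d(y,g)^q+2d(g,S)^q.$$
The first terms sum to at most $52\beta=O(L)$. Each selected optional star has at most $4x$ points with $d(y,g)\le4r$. Their second terms sum to $O(L)$, because its site has weight $\lceil x\rceil$.

The remaining selected points have $d(y,g)>4r$, and they occur only when $j=0$. In that case $r^q=KL/x$. The site $g$ either has weight $\lceil x\rceil$ or has at least $0.9x$ points of $H$ within distance $r$. Either way, $d(g,S)=O(r)=O(d(y,g))$. So these second terms also sum to $O(L)$. ∎

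*Proof of Theorem 4.1.* Use the parameters chosen above. By Lemma 4.4 and Theorem 3.1, the selected sites change $O(k\log^2n)$ times. By Lemmas 4.5 and 5.2, with probability at least $1/2$, the output serves $H$ and the weighted sites at cost $O(L)$ with recourse $\widetilde O(k)$. Lemma 4.6 gives the cost bound. ∎

### 4.4 Searching for the Parameters

We now remove the knowledge of the parameters and of $L$. The first is handled by following a random surviving choice, and the second by a doubling search.

**Theorem 4.7** (Guarantee for $k$-Median and $k$-Means). *Let $q\in\{1,2\}$. There is a randomized polynomial-time online algorithm with the following guarantees on every fixed input. It outputs sets $S_t\subseteq P_t$ with $|S_t|\le k$, and its expected recourse is $\widetilde O(k)$. With probability at least $1-1/n$,*
$$\mathrm{cost}_z(S_t,P_t)=O(\mathrm{Opt}_t)\qquad\text{for all }t.$$

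*Proof.* Replace every arrival by $4k$ copies, and use the outlier budget $4kz+2k$. Once all copies of $y_t$ have arrived, a solution of cost $c$ on this stream has $\mathrm{cost}_z\le c/(2k)$ on $P_t$.

Conversely, every prefix of the copies of $P_t$ is $(16k\,\mathrm{Opt}_t)$-feasible. To see this, restrict an optimal solution to the prefix and move each center to its nearest point in the prefix. Distances at most double.

We work on the duplicated stream, starting with $L=1/C$, and proceed in *rounds*.

- A round launches Algorithm 3 at the current time with every parameter choice, each repeated $\Theta(\log(n\Delta))$ times independently.
- A run is retired once its cost exceeds $CL$, its recourse exceeds $R$, or it fails to return a solution within its time bound.
- We put the runs in a fresh uniformly random order, and output the centers of the first surviving run.
- When no run survives, a new round starts at the same time. After $J$ rounds have ended, we double $L$ and reset the round count.

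If $L$ reaches $4kn\Delta^q$, we keep any one center forever.

**Approximation.** Draw the coins of all possible runs in advance. Take a union bound over the triples $(L,T,t_0)$ for which $P_T$ is $L$-feasible. With probability at least $1-1/n$, each has a successful run in the sense of Theorem 4.1. Assume this event.

If $P_T$ is $L$-feasible, then a round that starts in one of its windows lasts beyond the end of that window. So $J$ rounds cannot end by time $T$. Doubling $L$ therefore certifies that the current prefix is not $L$-feasible.

It follows that, at original time $t$, either $L\le32k\,\mathrm{Opt}_t$ or $L=1/C$. In the first case, our cost is at most $16C\,\mathrm{Opt}_t$. In the second, it is less than $1$, and hence zero.

**Recourse.** The retirement times are independent of the random order. We follow the $i$-th run in that order only if it outlives all earlier ones, which has probability at most $1/i$. So in expectation we follow $O(\log(n\Delta))$ runs per round. Each costs at most $k+R$ changes. There are at most $J$ rounds for each of $O(\log(n\Delta))$ values of $L$, which gives $\widetilde O(k)$ in total. ∎

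## 5 Clustering a Growing Set without Outliers

This section supplies the subroutine used in Step 4. It combines a standard compression argument, included for completeness, with the following result.

**Fact 5.1** (Bhattacharya, Costa and Farokhnejad, 2025, Theorem 1.1 and the weighted and $k$-means extensions stated after it). *Let $q\in\{1,2\}$. Fix a sequence of $U\le\mathrm{poly}(n)$ insertions and deletions of points, with polynomially bounded integer weights and nonzero distances in $[1,\Delta]$. With probability at least $1/2$, a randomized polynomial-time algorithm maintains an $O(1)$-approximate set of at most $k$ centers after every update, with total recourse $\widetilde O(U)$. Its centers are among the inserted points.*

**Lemma 5.2** (Growing Sets). *Let $H$ be a growing set of input points. Let a second set of input points, with polynomially bounded integer weights, undergo $U\le\mathrm{poly}(n)$ changes. Both sequences are fixed in advance, and $L$ is given. Suppose that, at each time, some $k$ input points serve both sets at cost $O(L)$. Then, with probability at least $1/2$, a polynomial-time algorithm maintains at most $k$ centers of cost $O(L)$ with recourse $\widetilde O(k+U)$.*

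*Proof.* Put $b=1+\lfloor\log_2\Delta\rfloor$ and $f=L/(kb)$. We maintain representatives for $H$, starting with its first point. When $y$ joins $H$, let $D$ be its distance to the representatives. Make $y$ a representative if
$$D^q\cdot|\{y'\in H:d(y,y')\le D/8\}|\ge f.$$
Otherwise, assign it permanently to its nearest representative. Let $O$ be a set of at most $k$ input points that serves the final $H$ at cost $O(L)$.

We first count representatives. Suppose a new representative is within $D/4$ of some $o\in O$. Then the distance from $o$ to the representatives drops by a factor of at least $3$. This happens $O(kb)$ times.

For any other new representative, the points counted in its ball contribute at least $f/8^q$ to the cost of $O$. Balls with equal $\lfloor\log_2D\rfloor$ are disjoint. So there are $O(kb+bL/f)=O(kb^2)$ representatives.

Next we bound the assignment cost. Assigned points with $d(y,O)\ge D/32$ cost $O(L)$ in total. Group the others by their nearest point of $O$ and by $\lfloor\log_2D\rfloor$. A whole group lies in the ball tested for its last point. That test failed, so the group costs at most $4f$. These groups cost at most $4fkb=4L$ in total.

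Give each representative the number of points it represents, rounded down to a power of two, as its weight. These weights change $\widetilde O(k)$ times in total. Apply Fact 5.1 to the representatives and the second set, adding weights at coinciding locations. For any set of centers, its cost on either the compressed or the original instance is at most a constant times its cost on the other, plus $O(L)$. The lemma follows. ∎

In Algorithm 3, neither $H$ nor the selected sites depend on the coins of this subroutine, so the lemma applies.

## 6 Future Directions

We have shown that an exact outlier budget costs at most logarithmic factors in recourse. Several questions remain.

- *Adaptive inputs.* Theorem 2.1 is deterministic, while Theorem 4.7 chooses its parameters at random. Can it be derandomized?
- *Separate facilities.* Our sites are input points. Does the result extend to a prescribed set of candidate centers?
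- *Sharper bounds.* What approximation ratio is attainable with $\widetilde O(k)$ recourse, and which logarithmic factors are necessary?
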